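\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Yb}{\overline{Y}}

\begin{document}
\title{Optimal Mistake Bounds for Online Multiclass Classification using Partial Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Optimal Mistake Bounds using Partial Labels}
\institute{}
\maketitle

\begin{abstract}
In this paper, we find the optimal mistake bound for online multiclass classification using partial labels. For average linearly separable data with radius $R$, margin $\gamma$ and at least $c$ candidate labels per example, Bhattacharjee and Manwani proved the bound $(2+(1+1/c)R^2)/\gamma^2$. We propose Sparsemax Perceptron, an efficient randomized algorithm with no parameters, which makes at most $R^2/(c\gamma^2)$ mistakes in expectation. No algorithm can lower this bound by even one mistake, and deterministic algorithms need asymptotically $c+1$ times as many. We also treat the non-separable case. We then assume only that the best $r$ out of at most $k$ candidates are separated on average. We show that the optimal bound is $\Theta\big(\frac{R^2}{r\gamma^2}\ln\frac{ek}{r}\big)$, and attain it with an exponential time algorithm.
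\end{abstract}

\section{Introduction}
In multiclass classification, exact labels can be costly to collect. An annotator may only be able to narrow the label of an example down to a set of candidates. Learning from such sets is called learning with partial labels. Batch methods for this problem estimate the hidden label \cite{Jin}, or minimize a loss built from the average score \cite{Cour} or the largest score \cite{Nguyen} of the candidates.

Bhattacharjee and Manwani \cite{BM} studied the online problem, where a prediction outside the candidate set is a mistake. They defined average and max linear separability. Their main theorem says that, under average separability, their Avg Perceptron makes at most
\begin{equation}\label{old}
\frac{2}{\gamma^2}+\Big(1+\frac1c\Big)\frac{R^2}{\gamma^2}
\end{equation}
mistakes. Here $R$ is the radius of the data, $\gamma$ is the margin and $c$ is the size of the smallest candidate set. They gave no lower bound, and no bound under max separability. Wang et al.\ \cite{Wang} later proposed three maximum margin online algorithms with regret bounds. Raman et al.\ \cite{Raman} and Pour et al.\ \cite{Pour} characterized online learning with set-valued feedback by combinatorial dimensions, and the former showed that randomization can be necessary. Kar et al.\ \cite{Kar} studied a related hierarchy of margin conditions for precision at the top.

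For exact labels, multiclass Perceptron makes at most $2R^2/\gamma^2$ mistakes \cite{CS}, and every deterministic algorithm can be forced to make $\lfloor R^2/\gamma^2\rfloor$ \cite{Beygelzimer}. Van der Hoeven \cite{Hoeven} and Sakaue et al.\ \cite{Sakaue} used randomized predictions to offset the cost of gradient steps, and so obtained surrogate regret independent of the number of trials.

The bound (\ref{old}) stays above $R^2/\gamma^2$ however large the candidate sets are. To our knowledge, no bound of smaller order was known. Our contributions are the following.
\begin{enumerate}
\item We propose Sparsemax Perceptron and prove the expected mistake bound $R^2/(c\gamma^2)$ under the same assumptions as (\ref{old}). In the non-separable case, we improve the bound of \cite{BM} by a factor of at least $2c$.
\item We prove matching lower bounds. The optimal coefficient of $R^2/\gamma^2$ is exactly $1/c$ for randomized algorithms and exactly $1+1/c$ for deterministic ones.
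\item We consider a scale of weaker assumptions that ends at max separability, and find the optimal bound along the whole scale up to an absolute constant. Thus, the gain survives when the algorithm is never told which candidates are separated.
\end{enumerate}

\section{Online Classification Using Partially Labeled Data}
Let $[K]=\{1,\ldots,K\}$ be the label space. An example is a nonzero instance $\x^t\in\mathbb{R}^d$ together with a nonempty candidate set $Y^t\subsetneq[K]$. (Trials with $Y^t=[K]$ cause no mistake and can be ignored.) We write $\Yb^t=[K]\setminus Y^t$. At trial $t$, the algorithm sees $\x^t$, draws $\hat y^t$ from a distribution $\mathbf{p}^t$ on $[K]$, and then sees $Y^t$. The set $Y^t$ is fixed before the draw. As in \cite{BM}, the loss is $\I_{\{\hat y^t\notin Y^t\}}$. We write
\[
\ell^t=\sum_{j\in\Yb^t}p^t_j,\qquad M=\sum_{t=1}^T\ell^t .
\]
In our algorithms, $\mathbf{p}^t$ depends only on the data and not on earlier draws. Hence, on a fixed sequence, the mistakes are independent events and $M$ is their expected number. We bound $M$ for every sequence, so the bounds also hold when examples depend on earlier predictions.

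A weight matrix $W\in\mathbb{R}^{d\times K}$ has columns $\w_1,\ldots,\w_K$. We use the Frobenius norm and inner product for matrices. Throughout, $\|\x^t\|\le R$, $\gamma>0$ and $N=R^2/\gamma^2$. We write $[a]_+=\max(a,0)$, $\one_S$ for the indicator vector of $S\subseteq[K]$, and $\e_t$ for a standard basis vector. Like (\ref{old}), our upper bounds do not depend on $d$ or $T$. Optimality refers to the worst case over both.

\section{Sparsemax Perceptron using Partial Labels}
In this section, we propose a randomized variant of Perceptron. It predicts with the sparsemax map of Martins and Astudillo \cite{Martins}, that is, the Euclidean projection of the scaled scores onto the probability simplex:
\begin{equation}\label{sparsemax}
p_i^t=\left[\frac{2\,\w_i^t\cdot\x^t}{\|\x^t\|^2}-\nu^t\right]_+,\qquad\text{with $\nu^t$ such that }\sum_{i=1}^Kp_i^t=1 .
\end{equation}
The update takes the probability placed on non-candidates and spreads it evenly over the candidates. It is the expectation of an Avg Perceptron step taken against the sampled label. Algorithm~\ref{alg:sparse} gives the details. We can find $\nu^t$ by sorting, so a trial takes $O(dK+K\log K)$ time. The algorithm does not need to know $R$, $\gamma$, $c$ or $T$.

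\begin{algorithm}
\caption{Sparsemax Perceptron}\label{alg:sparse}
\begin{algorithmic}
\STATE Set $W^1=0$
\FOR{$t=1$ to $T$}
\STATE Receive $\x^t$, compute $\mathbf{p}^t$ by Eq.(\ref{sparsemax}) and predict $\hat y^t\sim\mathbf{p}^t$
\STATE Receive $Y^t$ and compute $\ell^t=\sum_{j\in\Yb^t}p_j^t$
\STATE Set $\w_i^{t+1}=\w_i^t+\tau_i^t\x^t$ for all $i\in[K]$, where
\[
\tau_i^t=\begin{cases}\ell^t/|Y^t|,& i\in Y^t\\ -p_i^t,& i\in\Yb^t\end{cases}
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Mistake Bound Analysis}
We begin with the separability condition of \cite{BM}.

\begin{definition}[Average Linear Separability]
Let
\[
m^t(W)=\frac1{|Y^t|}\sum_{i\in Y^t}\w_i\cdot\x^t-\max_{j\in\Yb^t}\w_j\cdot\x^t .
\]
A sequence is average separable with margin $\gamma$ if some $W^*$ with $\|W^*\|\le1$ has $m^t(W^*)\ge\gamma$ for all $t\in[T]$.
\end{definition}

\begin{theorem}[Mistake Bound Under Average Linear Separability]\label{thm:main}
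Let $(\x^1,Y^1),\ldots,(\x^T,Y^T)$ be average separable with margin $\gamma$, and let $c=\min_t|Y^t|$. Then the expected number of mistakes of Sparsemax Perceptron satisfies
\[
M^2\le\frac{R^2}{\gamma^2}\sum_{t=1}^T\frac{\ell^t}{|Y^t|},\qquad\text{and hence}\qquad M\le\frac{R^2}{c\,\gamma^2}.
\]
\end{theorem}
Appendix~\ref{app:main} contains the proof. It follows Novikoff's scheme \cite{Novikoff}. The new step is a cancellation: with the scaling in Eq.(\ref{sparsemax}), the terms of the non-candidate labels drop out of the growth of $\|W^t\|^2$. The general idea of paying for a step by randomizing the prediction comes from \cite{Hoeven,Sakaue}.

The bound is smaller than (\ref{old}) by a factor of more than $c+1$. For $c=1$, it is half the bound of multiclass Perceptron. Also, a few small candidate sets do little harm. If all but $n$ of the sets have size at least $c'$, the first inequality gives $M\le N/c'+\sqrt{Nn}$. We next drop the separability assumption.

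\begin{theorem}[Mistake Bound in Non-Separable Case]\label{thm:nonsep}
Take any sequence with $c=\min_t|Y^t|$, any $W$ with $\|W\|\le1$ and any $\gamma>0$. Let $\xi^t=[\gamma-m^t(W)]_+$, $D^2=\sum_t(\xi^t)^2$ and $H=\sum_t\xi^t/\gamma$. Then Sparsemax Perceptron satisfies
\[
M\le\frac{(R/\sqrt c+D)^2}{\gamma^2}\qquad\text{and}\qquad M\le H+\frac Nc+\sqrt{\frac{NH}{c}} .
\]
\end{theorem}
Appendix~\ref{app:nonsep} contains the proof. The first bound has the form of the binary bound of Freund and Schapire \cite{FS}. The bound in Theorem~2 of \cite{BM} is at least $2(R^2+\Delta^2)(1+\tilde D^2/\Delta^2)/\gamma^2$ for a certain $\Delta>0$, where $\tilde D^2=\sum_t(|Y^t|\xi^t)^2\ge c^2D^2$. By the Cauchy--Schwarz inequality, it is at least $2(R+cD)^2/\gamma^2$, which is at least $2c$ times our first bound.

\subsection{Lower Bound Analysis}
We now show that these results are tight and that they require randomization.

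\begin{theorem}[Lower Bounds]\label{thm:lower}
Fix $1\le c<K$ and $R,\gamma>0$. The following hold using only candidate sets of size $c$.
\begin{enumerate}
\item[(a)] Every randomized algorithm makes more than $N/c-1$ expected mistakes on some sequence that is average separable with margin $\gamma$. If $\frac{NK}{c(K-c)}$ is an integer, it makes at least $N/c$.
\item[(b)] If $N\ge c$, every deterministic algorithm makes at least
$\big\lfloor(\sqrt{(1+1/c)N}-\sqrt c)^2\big\rfloor$ mistakes on some sequence that is average separable with margin $\gamma$.
\item[(c)] For every $D_0\ge0$, every randomized algorithm makes at least
$(1-\frac cK)\lfloor(R/\sqrt c+D_0)^2/\gamma^2\rfloor$ expected mistakes on some sequence for which some $W$ with $\|W\|\le1$ has $D\le D_0$.
\end{enumerate}
\end{theorem}
Appendix~\ref{app:lower} contains the proof. By (a), Theorem~\ref{thm:main} is within one mistake of the optimum for all $K,c,R,\gamma$. By (c), the first bound of Theorem~\ref{thm:nonsep} is exact up to rounding as $K\to\infty$. The bound in (b) is $(1+1/c-o(1))N$ as $N\to\infty$. It matches the bound $(1+1/c)N$ that the argument of \cite{BM} gives when Avg Perceptron updates only on mistakes. Thus, randomization gains a factor of exactly $c+1$ in the limit, and no sharper analysis of Avg Perceptron could give Theorem~\ref{thm:main}.

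\section{Paired Perceptron using Partial Labels}
Average separability can fail because some candidates have very low scores. In this section, each set has at most $k$ candidates, and only $r$ of them need to be separated on average. The algorithm knows $r$ and $k$, but never learns which candidates these are.

A standard way to handle hidden labels is to run weighted majority \cite{LW} over copies of a learner that guess them, as in Auer and Long \cite{AL} and Daniely and Helbertal \cite{DH}. Applied to Perceptron, this gives $O(N\ln(ek))$ mistakes, with no gain from $r$. We add two ingredients to this method. First, each label gets a random offset in $[r]$, and is learned only to an accuracy comparable to its offset. This is reminiscent of precision sampling \cite{AKO}. It divides the cost of learning by $r$, but it makes a copy unreliable with constant probability at every trial. Second, we run the copies in pairs. Comparing a pair with its two members keeps these failures from accumulating over time.

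A \emph{state} is $\sigma=(\beta,V)$, with offsets $\beta\in[r]^K$ and a matrix $V$ with columns $\vv_1,\ldots,\vv_K\in\mathbb{R}^d$. At trial $t$, let $\xb=\x^t/\|\x^t\|$ and
\[
h(\sigma)=\max_{i\in[K]}\,(\vv_i\cdot\xb-2\beta_i).
\]
Let $b(\sigma)$ be the smallest label attaining this maximum. For a pair $(\sigma_1,\sigma_2)$, write $b_1=b(\sigma_1)$ and $b_2=b(\sigma_2)$. The pair \emph{votes} for the label $a=b_1$ if $h(\sigma_1)\ge h(\sigma_2)$, and for $a=b_2$ otherwise.

Let $\epsilon=1/40$. Given a set $F\subseteq\Yb^t$ and a number $\alpha>0$, a state has the following weighted \emph{moves}, where $\Gamma=\sum_{i\in Y^t}\beta_i^{-2}$.
\begin{itemize}
\item \emph{Stay} changes nothing. Its weight is $1$.
\item \emph{Down} is available only if $b=b(\sigma)$ lies in $F$. It subtracts $\beta_b\xb$ from $\vv_b$. Its weight is $\epsilon$.
\item \emph{Up}$(i,g)$, for $i\in Y^t$ and $g\in[r]$, adds $(\beta_i+g)\xb$ to $\vv_i$. Its weight is $\epsilon\alpha/(2g^2\beta_i^2\Gamma)$.
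\end{itemize}
Algorithm~\ref{alg:pair} keeps a finite list of weighted pairs, which we call the pool. For a vector $A$ and a set $G$ of labels, $A(G)$ denotes $\sum_{j\in G}A_j$.

\begin{algorithm}[t]
\caption{Paired Perceptron}\label{alg:pair}
\begin{algorithmic}
\STATE {\bf Input:} integers $1\le r\le k$
\STATE Start with all $r^{2K}$ pairs of states having $V=0$, each with weight $r^{-2K}$
\FOR{$t=1$ to $T$}
\STATE Receive $\x^t$, and let $\pi$ be the distribution on the pool proportional to the weights
\STATE Set $A_j=\pi(a=j)$ and $B_j=\pi(b_1=j)+\pi(b_2=j)$ for $j\in[K]$
\STATE Set $G_0=\{j:B_j\le4A_j\}$ and $G_1=\{j\in G_0:A_j\ge\frac1{8k}\}$
\STATE Set $G=G_1$ if $A(G_1)\ge\frac14$, and $G=G_0\setminus G_1$ otherwise
\STATE Predict $\hat y^t\sim\mathbf{p}^t$, where $p^t_j=\I_{\{j\in G\}}A_j/A(G)$
\STATE Receive $Y^t$, and set $F=G\setminus Y^t$ and $\alpha=A(F)$
\IF{$F\ne\emptyset$}
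\STATE Multiply the weight of each pair by
$f=\exp\big(\epsilon\I_{\{b_1\in F\}}+\epsilon\I_{\{b_2\in F\}}-\I_{\{a\in F\}}\big)$
\STATE Replace each pair by one child for every choice of a move of $\sigma_1$ and a move of $\sigma_2$; the child gets the weight of the pair times the weights of the two moves
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Mistake Bound Analysis of Paired Perceptron}
We first state the weaker assumption formally.

\begin{definition}[Top-$r$ Linear Separability]
A sequence is top-$r$ separable with margin $\gamma$ if there are $W^*$ with $\|W^*\|\le1$ and sets $S^t\subseteq Y^t$ with $|S^t|=r$ such that
\[
\frac1r\sum_{i\in S^t}\w_i^*\cdot\x^t-\max_{j\in\Yb^t}\w_j^*\cdot\x^t\ge\gamma,\qquad\forall t\in[T].
\]
\end{definition}
Average separability implies top-$r$ separability for every $r\le c$, as we can take the $r$ candidates with the highest scores. Top-$1$ separability is the max linear separability of \cite{BM}. The weak margin condition of \cite{Kar} is similar in that it asks only a subset of the relevant items to be separated.

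\begin{theorem}[Mistake Bound Under Top-$r$ Linear Separability]\label{thm:top}
Let $(\x^1,Y^1),\ldots,(\x^T,Y^T)$ be top-$r$ separable with margin $\gamma$, and let $|Y^t|\le k$ for all $t$. Then Paired Perceptron satisfies
\[
M\le C\,\frac{R^2}{r\gamma^2}\,\ln\frac{ek}{r},
\]
where $C$ is an absolute constant.
\end{theorem}
Appendix~\ref{app:top} contains the proof. It gives $C=3\cdot10^5$, which we have not tried to reduce. The bound does not depend on the number of classes $K$. It is optimal up to the constant.

\begin{theorem}[Lower Bound Under Top-$r$ Linear Separability]\label{thm:toplower}
Let $1\le r\le k<K$ and $R^2/\gamma^2\ge r$. Every randomized algorithm makes at least $\frac16\frac{R^2}{r\gamma^2}\ln\frac{ek}{r}$ expected mistakes on some sequence satisfying the assumptions of Theorem~\ref{thm:top}.
\end{theorem}
Appendix~\ref{app:toplower} contains the proof. Suppose, for example, that all candidate sets have size $c$. Then the order $N/c$ of Theorem~\ref{thm:main} is still attainable when only the best constant fraction of each set is separated on average. Under max separability, the optimal order is $N\ln(ec)$. Thus, at a fixed margin, large candidate sets help under one condition of \cite{BM} and hurt under the other.

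\section{Conclusion}
We showed that $R^2/(c\gamma^2)$ is the optimal mistake bound under average linear separability, up to less than one mistake, and that a simple randomized Perceptron attains it. We also gave a tight bound for non-separable data and found the optimal order under top-$r$ separability. The pool of Paired Perceptron has exponential size, so the last result is not a claim about efficient learning. Finding the exact constant under top-$r$ separability is a natural next step.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
We first bound the growth of $\|W^t\|^2$. Fix a trial and omit $t$ from $\x,Y,\ell,\nu,p_i,\tau_i$. Let $q_i=2\,\w_i^t\cdot\x/\|\x\|^2-\nu$, so that $p_i=[q_i]_+$. Since $\sum_i\tau_i=0$, we have
\[
\|W^{t+1}\|^2-\|W^t\|^2=\sum_{i=1}^K\big(2\tau_i\,\w_i^t\cdot\x+\tau_i^2\|\x\|^2\big)=\|\x\|^2\sum_{i=1}^K\tau_i(q_i+\tau_i).
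\]
For $i\in\Yb$, the summand is $-p_i(q_i-p_i)=0$, because either $p_i=0$ or $p_i=q_i$. For $i\in Y$, we have $\tau_i=\ell/|Y|\ge0$ and $q_i\le p_i$. Hence
\[
\sum_{i\in Y}\tau_i(q_i+\tau_i)\le\frac{\ell}{|Y|}\Big(\sum_{i\in Y}p_i+\ell\Big)=\frac{\ell}{|Y|}.
\]
Summing over the trials and using $W^1=0$, we get, for every sequence,
\begin{equation}\label{growth}
\|W^{T+1}\|^2\le R^2\sum_{t=1}^T\frac{\ell^t}{|Y^t|}\le\frac{R^2M}{c}.
\end{equation}
Next, for any matrix $W$,
\[
\langle W,W^{t+1}-W^t\rangle=\sum_{j\in\Yb^t}p_j^t\Big(\frac1{|Y^t|}\sum_{i\in Y^t}\w_i\cdot\x^t-\w_j\cdot\x^t\Big)\ge\ell^t\,m^t(W).
\]
If $\|W\|\le1$, summing and applying the Cauchy--Schwarz inequality gives
\begin{equation}\label{progress}
\sum_{t=1}^T\ell^t\,m^t(W)\le\|W^{T+1}\| .
\end{equation}
For $W=W^*$, the left side is at least $\gamma M$. Both claims now follow from Eq.(\ref{growth}). \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:nonsep}}\label{app:nonsep}
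\begin{proof}
Eq.(\ref{growth}) and (\ref{progress}) do not use separability. Since $m^t(W)\ge\gamma-\xi^t$, they give
\[
\gamma M\le R\sqrt{M/c}+\sum_{t=1}^T\ell^t\xi^t .
\]
As $0\le\ell^t\le1$, the last sum is at most $D(\sum_t(\ell^t)^2)^{1/2}\le D\sqrt M$. This proves the first bound. The sum is also at most $\gamma H$, so $M\le H+\sqrt{NM/c}$. Solving this quadratic inequality in $\sqrt M$, we get
\[
M\le H+\frac N{2c}+\sqrt{\frac{N^2}{4c^2}+\frac{NH}{c}}\le H+\frac Nc+\sqrt{\frac{NH}c},
\]
which is the second bound. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
In each part, the claim is trivial if the chosen $T$ is zero, so we assume $T\ge1$.

(a) Let $T=\lfloor\frac{NK}{c(K-c)}\rfloor$ and $\x^t=R\e_t\in\mathbb{R}^T$. Draw the sets $Y^t$ independently and uniformly among the subsets of size $c$. Let row $t$ of $W^*$ be $\frac\gamma R(\one_{Y^t}-\frac cK\one_{[K]})$. Then $m^t(W^*)=\gamma$ for all $t$, and $\|W^*\|^2=\frac{Tc(K-c)}{NK}\le1$. Each prediction is independent of the current set, so it is a mistake with probability $1-c/K$. Hence some fixed sequence causes at least $T(1-c/K)$ expected mistakes. This number exceeds $N/c-1$, and it equals $N/c$ when no rounding occurs in $T$.

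(b) Let $T=\lfloor(\sqrt{(1+1/c)N}-\sqrt c)^2\rfloor$ and $\kappa=\sqrt c/(\sqrt c+\sqrt T)$. Present
\[
\x^t=R\big(\sqrt\kappa\,\e_0+\sqrt{1-\kappa}\,\e_t\big)\in\mathbb{R}^{T+1}.
\]
The prediction $\hat y^t$ is determined by the earlier examples and $\x^t$. So we can choose in advance a set $Y^t\subset[c+1]$ of size $c$ that omits it, and every trial is a mistake. Let $\mathbf{s}=\frac c{c+1}\one_{[c+1]}$. Let row $0$ of $W^*$ be $\frac{\gamma}{R\sqrt\kappa}\mathbf{s}$, and let row $t$ be $\frac{\gamma}{R\sqrt{1-\kappa}}(\one_{Y^t}-\mathbf{s})$. The score vector of $\x^t$ is then $\gamma\one_{Y^t}$, so $m^t(W^*)=\gamma$. Since $\|\mathbf{s}\|^2=\frac{c^2}{c+1}$ and $\|\one_{Y^t}-\mathbf{s}\|^2=\frac c{c+1}$, we get
\[
\|W^*\|^2=\frac{c}{(c+1)N}\Big(\frac c\kappa+\frac T{1-\kappa}\Big)=\frac{(\sqrt c+\sqrt T)^2}{(1+1/c)N}\le1 .
\]

(c) Use the random sequence of (a) with $T=\lfloor(R/\sqrt c+D_0)^2/\gamma^2\rfloor$. Again, some fixed sequence causes at least $T(1-c/K)$ expected mistakes. Let row $t$ of $W$ be $\one_{Y^t}/\sqrt{cT}$. Then $\|W\|=1$ and $m^t(W)=R/\sqrt{cT}$. Thus $D=[\gamma\sqrt T-R/\sqrt c]_+\le D_0$. \qed
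\end{proof}

\section{Proof of Theorem~\ref{thm:top}}\label{app:top}
\begin{proof}
Fix the sequence and let $\Lambda=k/r\ge1$. At each trial, the pool and the quantities $A,B,G,F,\alpha$ are then fixed and not random. Let $Z^t$ be the total weight of the pool before trial $t$, so $Z^1=1$. We estimate $Z^{T+1}$ from both sides.

\medskip\noindent\emph{Step 1: Properties of $F$.}
We claim that, at every trial,
\begin{equation}\label{facts}
\ell^t\le4\alpha,\qquad B(F)\le4\alpha,\qquad\min\{1,|F|/k\}\le8\alpha .
\end{equation}
We have $A([K])=1$ and $B([K])=2$. Labels outside $G_0$ have $A_j<B_j/4$, so $A(G_0)\ge1/2$. Hence $A(G)\ge1/4$ for either choice of $G$, and $\ell^t=\alpha/A(G)\le4\alpha$. The second inequality holds because $F\subseteq G_0$. If $G=G_1$, then $\alpha\ge|F|/(8k)$. Otherwise, each label of $G$ has $A_j<1/(8k)$, so $\alpha\ge\frac14-\frac{|Y^t|}{8k}\ge\frac18$. This proves the third inequality.

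A trial with $F=\emptyset$ has $\ell^t=0$ and leaves the pool unchanged. We ignore such trials from now on. All other trials have $\alpha>0$ by Eq.(\ref{facts}).

\medskip\noindent\emph{Step 2: Upper bound on the weight.}
Since $\sum_gg^{-2}<2$, the moves of a state $\sigma$ have total weight at most $1+\epsilon\I_{\{b(\sigma)\in F\}}+\epsilon\alpha$. For a pair, let $I=\I_{\{a\in F\}}$ and $n=\I_{\{b_1\in F\}}+\I_{\{b_2\in F\}}$. The total weight of its children, divided by its weight before the trial, is at most
\[
f\,e^{\epsilon n+2\epsilon\alpha}=e^{2\epsilon\alpha}e^{2\epsilon n}\big(1-(1-e^{-1})I\big)\le e^{2\epsilon\alpha}\big(1+3\epsilon n-0.6\,I\big).
\]
Here we used $1\le e^{2\epsilon n}\le1+3\epsilon n$, which holds as $0\le2\epsilon n\le0.1$. Under $\pi$, the mean of $I$ is $\alpha$, and the mean of $n$ is $B(F)\le4\alpha$. Thus
$Z^{t+1}/Z^t\le e^{(14\epsilon-0.6)\alpha}=e^{-\alpha/4}\le e^{-\ell^t/16}$, and so
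\begin{equation}\label{Zupper}
M\le-16\ln Z^{T+1}.
\end{equation}

\medskip\noindent\emph{Step 3: A reference process.}
We define a random sequence of states that is used only in the analysis. Let $\uu_i=(18R/\gamma)\w_i^*$. At trial $t$, let $z_i=\uu_i\cdot\xb$ and $\theta=\max_{j\in\Yb^t}z_j$. Top-$r$ separability and $\|\x^t\|\le R$ give
\[
\sum_{i\in S^t}(z_i-\theta)\ge18r .
\]
Call $i\in S^t$ a \emph{witness} for a state if $z_i-\theta\ge3\beta_i$. Call the state \emph{good} if it has a witness and $\Gamma\le160\Lambda$. At a given trial, this depends only on $\beta$.

The process starts with $V=0$ and $\beta$ uniform on $[r]^K$. At each trial, its state $\sigma$ moves as follows, where $b=b(\sigma)$.
\begin{enumerate}
\item If $b\in F$ and $h(\sigma)>\theta-\beta_b$, we call $\sigma$ \emph{high}. It makes the Down move.
\item If $\sigma$ is good, is not high and has $h(\sigma)\le\theta-1$, we call it \emph{low}. Let $i$ be its smallest witness, and let
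\[
g(\sigma)=\min\{r,\lfloor\theta-h(\sigma)\rfloor\},\qquad\phi(\sigma)=\min\{1,|F|\,g(\sigma)/r\}.
\]
It makes the move Up$(i,g(\sigma))$ with probability $\phi(\sigma)$, and stays otherwise.
\item Every other state stays.
\end{enumerate}

No move changes $\beta$, so the offsets are independent and uniform at every trial. Let $y_i=\lfloor[z_i-\theta]_+/3\rfloor$. A label $i\in S^t$ fails to be a witness with probability $[1-y_i/r]_+\le e^{-y_i/r}$. Also, $\sum_{i\in S^t}y_i\ge6r-r=5r$. So there is no witness with probability at most $e^{-5}<1/80$. Next, $\E\beta_i^{-2}\le2/r$ gives $\E\Gamma\le2\Lambda$, and Markov's inequality gives $\Pr(\Gamma>160\Lambda)\le1/80$. Therefore, at every trial,
\begin{equation}\label{good}
\Pr(\sigma\text{ is not good})\le\epsilon .
\end{equation}

\medskip\noindent\emph{Step 4: The factor $f$ along two reference processes.}
Run two independent copies of the process, and let $\sigma_1,\sigma_2$ be their states at trial $t$. Let $\delta_-^t$ and $\delta_+^t$ be the probabilities that a given copy makes a Down move and an Up move at this trial. Consider the event
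\[
E_1=\{b_1\in F\text{ and }h(\sigma_1)\ge h(\sigma_2)\}.
\]
On $E_1$, at least one of the following occurs.
\begin{itemize}
\item One of the two states is high. This has probability at most $2\delta_-^t$.
\item We have $b_1\in F$, and $\sigma_2$ is not good. By independence and Eq.(\ref{good}), this has probability at most $\epsilon\Pr(b_1\in F)$.
\item Neither state is high, and $\sigma_2$ is good. Let $\beta$ denote the offsets of $\sigma_1$. On $E_1$, we then have $h(\sigma_2)\le h(\sigma_1)\le\theta-\beta_{b_1}$. So $\sigma_2$ is low, and some $j\in F$, namely $b_1$, has $\beta_j\le g(\sigma_2)$. Given a low $\sigma_2$, independence and a union bound show that such a $j$ exists with probability at most $\phi(\sigma_2)$. This part of $E_1$ thus has probability at most $\E[\I_{\{\sigma_2\text{ low}\}}\phi(\sigma_2)]=\delta_+^t$.
\end{itemize}
The same bounds hold for the event $E_2$ obtained by exchanging the copies. Since $\{a\in F\}\subseteq E_1\cup E_2$, we get
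\[
\Pr(a\in F)\le\epsilon\Pr(b_1\in F)+\epsilon\Pr(b_2\in F)+4(\delta_-^t+\delta_+^t).
\]
Writing $f^t$ for the factor $f$ of the pair $(\sigma_1,\sigma_2)$, this says
\begin{equation}\label{factor}
\E\ln f^t\ge-4(\delta_-^t+\delta_+^t).
\end{equation}

\medskip\noindent\emph{Step 5: Lower bound on the weight.}
Each member $\omega$ of the final pool is specified by two offset vectors and two sequences of moves. Let $\mu(\omega)>0$ be its weight, and let $P(\omega)$ be the probability that the two copies produce it. Then $Z^{T+1}\ge\E[\mu(\omega)/P(\omega)]$, and Jensen's inequality gives $\ln Z^{T+1}\ge\E\ln(\mu(\omega)/P(\omega))$.

For one copy, let $\rho^t$ be the conditional probability of the move it makes at trial $t$, divided by the weight of that move. The initial weight $r^{-2K}$ equals the probability of the two offset vectors. Hence
\[
-\ln Z^{T+1}\le\sum_t\big(2\,\E\ln\rho^t-\E\ln f^t\big).
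\]
A Stay move has $\rho^t\le1$. Let $\mathcal{T}$ be the random set of trials at which the copy moves Up or Down, so that $\E|\mathcal{T}|=\sum_t(\delta_-^t+\delta_+^t)$. Using Eq.(\ref{factor}), we get
\begin{equation}\label{Zlower}
-\ln Z^{T+1}\le2\,\E\sum_{t\in\mathcal{T}}(2+\ln\rho^t).
\end{equation}

\medskip\noindent\emph{Step 6: Paying for the moves.}
For an integer $s\ge1$, let $\lambda(s)=14+2\ln\Lambda+5\ln s$. Define the nonnegative potential
\[
\Psi(\sigma)=\sum_{i=1}^K\frac{\lambda(\beta_i)}{\beta_i^2}\,\|\vv_i-\uu_i\|^2 .
\]
We show that $\Psi$ drops by at least $2+\ln\rho^t$ at each $t\in\mathcal{T}$.

Before a Down move, the state is high. Since $b\in F\subseteq\Yb^t$, we have $z_b\le\theta$, and so
\[
(\vv_b-\uu_b)\cdot\xb=h(\sigma)+2\beta_b-z_b>\beta_b .
\]
As $\|\xb\|=1$, the move lowers $\|\vv_b-\uu_b\|^2$ by at least $\beta_b^2$. So $\Psi$ drops by at least $14$, while $2+\ln\rho^t=2+\ln40<14$.

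Before a move Up$(i,g)$, the label $i$ is a witness and $h(\sigma)\le\theta-g$. Therefore
\[
(\uu_i-\vv_i)\cdot\xb\ge(\theta+3\beta_i)-(h(\sigma)+2\beta_i)\ge\beta_i+g .
\]
The move lowers $\|\vv_i-\uu_i\|^2$ by at least $(\beta_i+g)^2$. So $\Psi$ drops by at least
\[
\lambda(\beta_i)\Big(1+\frac g{\beta_i}\Big)^2\ge\lambda(\beta_i)+3\ln\frac g{\beta_i}=14+\ln(\Lambda^2\beta_i^2g^3).
\]
On the other hand, $g\Lambda\ge1$ and Eq.(\ref{facts}) give $\phi(\sigma)\le g\Lambda\min\{1,|F|/k\}\le8g\Lambda\alpha$. The state is good, so $\Gamma\le160\Lambda$. Hence
\[
\rho^t=\phi(\sigma)\,\frac{2g^2\beta_i^2\Gamma}{\epsilon\alpha}\le102400\,\Lambda^2\beta_i^2g^3\le e^{12}\Lambda^2\beta_i^2g^3,
\]
and the drop is again at least $2+\ln\rho^t$.

A Stay move leaves $\Psi$ unchanged. Thus the sum in Eq.(\ref{Zlower}) is at most the initial potential $\Psi^1$. We have $\sum_i\|\uu_i\|^2\le324N$, $\sum_{s\ge1}s^{-2}<1.65$ and $\sum_{s\ge1}s^{-2}\ln s<0.94$. So
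\[
\E\Psi^1\le\frac{324N}{r}\sum_{s=1}^r\frac{\lambda(s)}{s^2}\le\frac{324N}{r}\cdot28\,(1+\ln\Lambda).
\]
Combining this with Eq.(\ref{Zupper}) and (\ref{Zlower}), we get $M\le32\,\E\Psi^1\le3\cdot10^5\,\frac Nr\ln\frac{ek}r$. \qed
\end{proof}

\section{Proof of Theorem~\ref{thm:toplower}}\label{app:toplower}
\begin{proof}
We use two constructions. The first is that of Theorem~\ref{thm:lower}(a) with $c=r$, which is top-$r$ separable with $S^t=Y^t$. Since $N\ge r$, the number $\frac{NK}{r(K-r)}$ is at least $1$, and rounding it down loses at most a factor of $2$. So this construction forces at least $N/(2r)$ expected mistakes.

The second has $n=\lfloor N/r\rfloor\ge N/(2r)$ independent blocks. Block $q$ presents the instance $R\e_q\in\mathbb{R}^n$ for $k+1-r$ trials. It starts from the set $[k+1]$. Before each trial, a uniformly random remaining label is deleted, and the labels that are left form the candidate set. Let $S_q$ be the last candidate set of the block. It has size $r$ and lies in all the candidate sets of the block. Let row $q$ of $W^*$ be $\frac\gamma R\one_{S_q}$. Then $\|W^*\|^2=nr/N\le1$, and the sequence is top-$r$ separable with margin $\gamma$.

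When the candidate set has size $s$, the predicted label is either already absent, or is the newly deleted label with probability $1/(s+1)$. Hence some fixed sequence causes at least
\[
n\sum_{s=r}^k\frac1{s+1}\ge\frac N{2r}\ln\frac{k+2}{r+1}\ge\frac N{2r}\Big(\ln\frac kr-1\Big)
\]
expected mistakes. We take the better of the two constructions, and apply $\max\{1,y-1\}\ge(1+y)/3$ with $y=\ln(k/r)$. \qed
\end{proof}

\end{document}
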